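# The Complexity of Security-aware Sensor Placement on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the computation of equilibria in the attacker-detector game of Pirani, Nekouei, Sandberg and Johansson. A detector places $f$ sensors in a leader-follower network with $n$ followers, and an attacker then selects $f$ nodes so as to minimize the $L_2$ gain from its inputs to the sensors. The known algorithm for this Stackelberg game on unweighted trees takes exponential time in the worst case. For every unweighted undirected tree, we compute a placement that secures a fraction $1-\varepsilon$ of the game value in time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$, and an optimal placement in time linear in $n$ for fixed $f$. On the same class, securing a fraction $1-n^{-4}$ is NP-hard. Hence, unless P = NP, there is neither an exact polynomial-time algorithm nor a fully polynomial approximation scheme. For unweighted trees directed away from the leader, we compute an optimal placement and decide whether a pure Nash equilibrium exists, both in polynomial time for arbitrary $f$.

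## I. INTRODUCTION

### A. Motivation

A sensor reveals an attack on a networked control system only to the extent that the attack signal reaches it. An informed adversary will therefore inject its signals where the sensors see them least, and the designer has to plan for this choice. Pirani, Nekouei, Sandberg and Johansson [1] modeled the conflict as a zero-sum game whose payoff is a system $L_2$ gain. Since a pure Nash equilibrium (NE) need not exist, they proposed to use the Stackelberg strategy of the detector. Whether this design rule scales to large networks depends on the cost of computing that strategy.

### B. Related Work

The closest result is [1, Theorems 3 and 5]. On a directed or undirected tree with $m$ leader-to-leaf paths, it solves the Stackelberg game with $O(\mathcal S_{f,m}^2)$ payoff evaluations, where $\mathcal S_{f,m}$ counts the ways of distributing $f$ nodes among the paths. This number can be $\binom{f+m-1}{f}$, so the cost is of order $m^{2f}$ for fixed $f$ and exponential when both parameters grow. For general trees, [1] characterizes the existence of a NE when $f=1$.

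Later work adds a target node to the attacker's objective [2], treats weighted platoons [3], or uses the impact of stealthy attacks as the payoff [4]. Complexity results are available for a different problem, in which the sensors of a Kalman filter are attacked [5]. To our knowledge, neither a polynomial-time approximation scheme nor a hardness result was known for the game of [1] on trees.

Choosing columns of minimum spectral norm is NP-hard for general matrices and admits no approximation scheme unless P = NP [6], [7]. Those reductions do not produce the matrices that arise here. Rounding fractional selections under spectral constraints is studied in [8], [9]. We round by systematic sampling [10], with an analysis specific to trees, and we use the threshold formula for sums of order statistics [11]. Our reduction encodes the edges of a graph as the attacker's optimal responses, an idea used for bilevel knapsack problems in [12].

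### C. Contributions

We work in the model of [1], with unweighted trees and pure strategies. Our results are the following.

- On every undirected tree, a $(1-\varepsilon)$-optimal placement can be computed in time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$, whatever $f$ and $m$ are (Theorem 3). If the leader is not a cut vertex, a single polynomial-time algorithm achieves the ratio $1-9/\sqrt f$ (Theorem 2).
- On every undirected tree, an optimal placement can be computed with $2^{O(f^2\log 2f)}n$ operations (Theorem 1). This removes the factor $m^{2f}$ for fixed $f$.
- When $f$ is part of the input, finding a $(1-n^{-4})$-optimal placement on undirected trees is NP-hard (Theorem 4).
- On trees directed away from the leader, an optimal placement can be computed, and the existence of a NE decided, in polynomial time for every $f$ (Theorem 5).

**Remark 1.** The polynomials in the approximation results have large degree, and we have not tried to reduce it.

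### D. Notations and Definitions

The tree is rooted at the leader $v_\ell$. The set of followers is $F$, and $n=|F|$. For $v\in F$, let $P_v$ be the set of followers on the path from $v_\ell$ to $v$, and let $T_v$ be the set of descendants of $v$. Both sets include $v$. The *depth* of $v$ is $|P_v|$. A *branch* is a set $T_v$ with $v$ of depth one. For a vector $u$ we write $u(S)=\sum_{v\in S}u_v$. The indicator of a set $S$ is $\mathbf 1_S$, and $[\,\cdot\,]$ is the indicator of a condition. The norm of a matrix is its largest singular value.

We use standard Perron–Frobenius theory [13]. In particular, the norm of a nonnegative matrix is nondecreasing in its entries, and $Ku\le\lambda u$ with $K\ge0$ and $u>0$ implies that the spectral radius of $K$ is at most $\lambda$.

### E. Organization of the Paper

Section II states the game. Sections III and IV treat undirected and directed trees, Section V considers platoons, and Section VI concludes. Three technical lemmas are proved in the Appendix.

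## II. PROBLEM DEFINITION

Let $A\subseteq F$ be the attacked nodes and $D\subseteq F$ the monitored nodes. The effect of the attack signal $w$ on the followers obeys
$$\dot x=-L_gx+Bw,\qquad y=Cx,$$
where $L_g$ is the grounded Laplacian, and $B$ and $C$ select the coordinates in $A$ and $D$. Put $G=L_g^{-1}$.

**Lemma 1** ([1, Theorem 1, Lemmas 2 and 3]). The $L_2$ gain from $w$ to $y$ is $J(D,A)=\|G_{D,A}\|$. On an undirected tree, $G_{da}=|P_d\cap P_a|$. On a tree directed away from the leader, $G_{da}=[d\in T_a]$.

It is convenient to allow $p$ sensors and $q$ attacks. Define
$$V_q(D)=\min_{|A|=q}J(D,A),\qquad J^*(p,q)=\max_{|D|=p}V_q(D).$$
The quantity $V_q(D)$ is nondecreasing in $q$ and in $D$.

> **Stackelberg Attacker-Detector Game.** Given a tree and $1\le f\le n$, the detector seeks a set $D$ of $f$ followers that maximizes $V_f(D)$. The game value is $J^*=J^*(f,f)$. A placement is *$\alpha$-optimal* if $V_f(D)\ge\alpha J^*$.

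The next lemma allows payoffs to be compared exactly in polynomial time.

**Lemma 2.** Let $X,Y$ be symmetric integer matrices of order at most $r$ and norm at most $\Gamma$, where $\Gamma\ge1$. An eigenvalue of $X$ and an eigenvalue of $Y$ are either equal or differ by at least $(2\Gamma)^{-r^2}$.

*Proof.* The difference is an eigenvalue of the symmetric integer matrix $X\otimes I-I\otimes Y$. The nonzero eigenvalues of this matrix have modulus at most $2\Gamma$, and their product is a nonzero integer. ∎

## III. EQUILIBRIUM COMPUTATION: UNDIRECTED TREES

We give one method for few attacks and another for many attacks. We then combine them across the branches and prove the hardness result.

### A. Stackelberg Game: Few Attacks

**Lemma 3.** Let $1\le p,q\le n$, let $1\le\Delta\le p$ be an integer, and put $R=\lfloor p/\Delta\rfloor$. With $2^{O(Rq\log 2Rq)}n$ operations one can find a set $D$ of $p$ followers and a number $\mu\le V_q(D)^2$ such that:

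(i) if $\Delta=1$, then $\mu=J^*(p,q)^2$;

(ii) if the tree has one branch, then $\mu\ge\big(1-q^2(\Delta-1)/p\big)J^*(p,q)^2$.

*Proof.* By Lemma 1, the Gram matrix of the columns of $G_{D,F}$ has entries
$$\sum_{d\in D}G_{da}G_{db}=\sum_{v\in P_a}\sum_{w\in P_b}|D\cap T_v\cap T_w|.\tag{1}$$
Each set $T_v\cap T_w$ is empty or equals $T_z$, where $z$ is the deeper of $v$ and $w$.

Call $c\in\mathbb Z_{\ge0}^F$ a *load* if

- $c_v$ is at least the sum of $c$ over the children of $v$, and $\Delta c_v\le|T_v|$;
- $c$ vanishes at depths greater than $q$, and its sum over depth one is at most $R$.

Let $\Gamma(c)$ be the matrix obtained from the right side of (1) by replacing each $|D\cap T_z|$ with $\Delta c_z$. Put
$$\mu(c)=\min_{|A|=q}\lambda_{\max}\big(\Gamma(c)_{A,A}\big).$$
Replacing a node of $A$ by an ancestor outside $A$ increases no entry. So some minimizer is closed under taking ancestors in $F$, and all its nodes have depth at most $q$.

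Given a load, we can work upward from the leaves and select $p$ followers with at least $\Delta c_v$ in every $T_v$. The resulting set satisfies $V_q(D)^2\ge\mu(c)$.

Conversely, let $D^*$ be optimal. Set $c_v=\lfloor|D^*\cap T_v|/\Delta\rfloor$ at depths up to $q$, and $c_v=0$ elsewhere. This is a load. On nodes of depth at most $q$, the entries of $\Gamma(c)$ fall short of (1) by at most $q^2(\Delta-1)$. If there is one branch, every entry in (1) is at least $p$. Thus a load maximizing $\mu(c)$ satisfies (i) and (ii).

It remains to find such a load. The leader and the support of $c$ form a tree with at most $Rq+1$ nodes. Assign every follower to its nearest ancestor in this tree, possibly itself, and let $\nu_v$ be the number assigned to $v$. Followers assigned to the same node have identical rows and columns in $\Gamma(c)$, and those assigned to the leader have zero rows. Hence $\mu(c)$ is determined by this small tree with the labels $c_v$ and $\min(q,\nu_v)$. We call this labeled ordered tree the *signature* of $c$. There are $2^{O(Rq\log2Rq)}$ signatures.

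For each $v$ we list the signatures attainable by nonzero loads restricted to $T_v$, processing the children one at a time. A child $w$ either has load zero and adds $|T_w|$ to $\nu_v$, or contributes one of its own signatures. Combinations of total load greater than $R$ are discarded, and $c_v$ is chosen last. Each edge costs $2^{O(Rq\log2Rq)}$ operations. At the leader we evaluate each signature by trying at most $(Rq+1)^q$ multisets of nodes, comparing eigenvalues by Lemma 2. Back-pointers recover the best load. ∎

Taking $\Delta=1$ and $p=q=f$ gives the first result.

**Theorem 1.** On every undirected tree, an optimal placement can be computed with $2^{O(f^2\log2f)}n$ operations.

### B. Stackelberg Game: Many Attacks

Suppose that the detector also commits to a linear combination $u\ge0$ of its measurements. The squared gain that it secures is
$$\Psi(u)=\min_{|A|=q}\frac{\sum_{a\in A}(Gu)_a^2}{\|u\|^2}.$$
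Clearly $\Psi(u)\le V_q(D)^2$ whenever $u\ne0$ is supported in $D$.

**Example 1.** Let the leader have one child, whose two children are leaves. Let $D$ consist of these leaves and let $q=2$. Then $V_2(D)^2=(7+3\sqrt5)/2\approx6.85$, whereas the largest value of $\Psi$ on vectors supported in $D$ is $6.5$.

The following lemma, proved in Appendix A, bounds this loss independently of the size of the tree.

**Lemma 4.** Suppose that the tree has one branch. For every nonempty $D$ there is a nonzero $u\ge0$ supported in $D$ with
$$V_q(D)^2\le\big(1+16/\sqrt q\big)\Psi(u).$$

**Theorem 2.** Suppose that the leader is not a cut vertex of the undirected tree, and let $1\le p,q\le n$. In time polynomial in $n$ one can find a set $D$ of $p$ followers and a rational number $\mu$ with
$$\big(1-9/\sqrt q\big)J^*(p,q)\le\sqrt\mu\le V_q(D).$$
In particular, a $(1-9/\sqrt f)$-optimal placement can be found in polynomial time.

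*Proof.* Apply Lemma 4 to an optimal placement. Scale $u$ to have norm $\sqrt{pq}$, and round its entries up to integers. The support is unchanged, $Gu$ does not decrease, and the norm grows by a factor of at most $1+1/\sqrt q$. Moreover,
$$(1+16/\sqrt q)^{-1/2}(1+1/\sqrt q)^{-1}\ge1-9/\sqrt q.$$
It therefore suffices to maximize $\Psi$ over nonzero $u\in\mathbb Z_{\ge0}^F$ with at most $p$ nonzero entries and $\|u\|^2\le4n^2$. We then return $\mu=\Psi(u)$ and any set of $p$ followers containing the support of $u$.

The vector $x=Gu$ has integer entries in $[0,4n^3]$. With $x_{v_\ell}=0$, it satisfies
$$x_v=x_{\mathrm{parent}(v)}+u(T_v).\tag{2}$$
The sum of the $q$ smallest numbers $x_a^2$ equals
$$\max_{\theta\in\{0,\dots,4n^3\}}\Big(q\theta^2-\sum_{a\in F}\max(0,\theta^2-x_a^2)\Big).\tag{3}$$

Fix $\theta$. For each $v$, tabulate the minimum of $\sum_{a\in T_v}\max(0,\theta^2-x_a^2)$ as a function of four integers: the value of $x$ at the parent of $v$, and the sum, the sum of squares and the support size of $u$ on $T_v$. By (2), the first two determine $x_v$. Given $x_v$, the table entry is obtained by choosing $u_v$ and splitting the three additive quantities among the children, one child at a time. All indices have polynomial range.

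Finally, we maximize the expression in (3), divided by the sum of squares, over $\theta$ and over the admissible table entries at the leader's child. ∎

### C. Stackelberg Game: Arbitrary $f$

Let the branches have sizes $n_1,n_2,\dots$, and let $J_i^*(p,q)$ be the value of the game played inside branch $i$.

**Lemma 5.** Let $0\le\varepsilon<1$. Suppose that for all $i$, $0\le p\le n_i$ and $1\le q\le n_i$ we know a number $\alpha_i(p,q)\ge(1-\varepsilon)J_i^*(p,q)$ and a placement of $p$ sensors in branch $i$ that secures at least $\alpha_i(p,q)$ against $q$ attacks in that branch. Then a $(1-\varepsilon)$-optimal placement for the whole tree can be found with polynomially many operations and comparisons.

*Proof.* Put $\alpha_i(p,n_i+1)=\infty$, with an arbitrary placement. Solve
$$\max\ \min_i\alpha_i(p_i,q_i)\quad\text{subject to}\quad\sum_ip_i=f,\quad\sum_i(q_i-1)\le f-1\tag{4}$$
by dynamic programming over the two partial sums, and take the union of the corresponding placements. Since $G$ is block diagonal, the payoff is the largest payoff in a branch. Every set of $f$ attacks has at least $q_i$ nodes in some branch $i$. Hence the union secures the value of (4).

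Now let $D^*$ be optimal, with $p_i$ sensors in branch $i$. Let $q_i$ be the least positive number of attacks in that branch against which $D^*$ secures $J^*$, or $n_i+1$ if there is none. If $\sum_i(q_i-1)\ge f$, the attacker could keep every branch below $J^*$, which is impossible. So $(p_i,q_i)$ is feasible in (4), and its value is at least $(1-\varepsilon)J^*$. ∎

> **Algorithm 1: Approximate Stackelberg placement on undirected trees**
>
> Inputs: the tree, $f$, $\varepsilon$.
>
> 1. For each branch $i$, set $\alpha_i(0,q)=0$. For all $1\le p,q\le n_i$, set $\alpha_i(p,q)=\sqrt\mu$, where $\mu$ and its placement come from
>    - Theorem 2, if $q\ge81/\varepsilon^2$;
>    - Lemma 3 with $\Delta=\lceil\varepsilon p/q^2\rceil$, otherwise.
> 2. Solve (4).
>
> Output: the union of the selected placements.

**Theorem 3.** For every undirected tree, every $f$ and every rational $\varepsilon\in(0,1/2]$, Algorithm 1 returns a $(1-\varepsilon)$-optimal placement in time $2^{O(\varepsilon^{-7}\log(1/\varepsilon))}n^{O(1)}$.

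*Proof.* In the first case of step 1, $9/\sqrt q\le\varepsilon$. In the second, $q^2(\Delta-1)/p\le\varepsilon$. Thus Lemma 5 applies. In the second case we also have $R\le q^2/\varepsilon$, so $Rq=O(\varepsilon^{-7})$. The comparisons in step 2 take polynomial time by Lemma 2, after denominators are cleared. ∎

### D. Hardness of the Stackelberg Game

**Theorem 4.** Given an unweighted undirected tree with a leader, and an integer $f$, it is NP-hard to find a $(1-n^{-4})$-optimal placement. Consequently, unless P = NP, no algorithm finds an optimal placement in polynomial time, and none finds a $(1-\varepsilon)$-optimal placement in time polynomial in $n$ and $1/\varepsilon$.

We reduce from the NP-complete Independent Set problem [14]. The instance is a simple graph with vertices $1,\dots,N$ and edges $E_1,\dots,E_s$, where $s\ge1$, and a target $1\le k\le N$. Adding an isolated vertex and increasing $k$ if necessary, we assume that $N$ is even. Put
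$$H=10s^2,\quad W=20H,\quad\omega=\frac1{4Ns},\quad X=1+\frac WN,\quad\theta=X+\omega.$$
We use two further integers, $\beta$ and $M=N\beta^7$. The notation $O^*(z)$ means a quantity whose modulus is at most $z$ times a fixed polynomial in $N+s$ that does not depend on $\beta$. We take $\beta=(N+s)^{c_0}$ for a sufficiently large absolute integer constant $c_0$.

*The tree.* The leader has one child $\rho$, which carries $N$ identical *arms*. Arm $i$ starts with a path $v_{i,1},\dots,v_{i,W}$. For each $t=0,\dots,s$, a path of $t+1$ further nodes, called a *leg*, hangs from $v_{i,W}$. Its last node is $b_{it}$. For $t\ge1$, the parent of $b_{it}$ is denoted by $a_{it}$.

Let $S$ be the set of followers described so far, and let $A_0$ be $S$ without the nodes $a_{it}$ and $b_{it}$. Attach a set $\mathcal B$ of $\beta$ leaves to $\rho$. Attach a *bundle* of $M_{it}$ leaves to each $b_{it}$; these sizes are specified below and sum to $M$.

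*The budgets.* Let $\Omega_0=\mathcal B\cup\{\rho\}\cup\{v_{i,h}:1\le i\le N,\ h\le H\}$, and put
$$q=\beta+|A_0|+2,\qquad p=|S|+\beta+M-|\Omega_0|-k.$$
Thus the detector leaves $|\Omega_0|+k$ nodes unmonitored. We call the attacks
$$A_{ijt}=\mathcal B\cup A_0\cup\{a_{it},a_{jt}\},\qquad i\ne j,\quad1\le t\le s,$$
*tight*.

*The bundle sizes.* For $\xi\in[\omega/2,2\omega]^s$, define a probability distribution on the nodes $b_{it}$ by
$$\pi(b_{it})=\frac{\xi_t}t\quad(t\ge1),\qquad\pi(b_{i0})=\frac1N-\sum_{t\ge1}\frac{\xi_t}t\ge2\omega.$$
For an attack $A$, let $r_d=(G_{da})_{a\in A}$, and put
$$Q_A=\sum_b\pi(b)r_br_b^T,\qquad\Lambda(A)=\lambda_{\max}(Q_A).$$
Bundle leaves enter $Q_A$ in the same way as their parents, so these quantities do not depend on the bundle sizes. The next lemma is proved in Appendix B.

**Lemma 6.** There are $\xi^*\in[\omega/2,2\omega]^s$ and $\lambda^*$ such that, at $\xi=\xi^*$, every tight attack has $\Lambda(A)=\lambda^*$ and every other attack of size $q$ has $\Lambda(A)\ge\lambda^*+\beta^{-4}$. Moreover, $\xi_t^*=\omega+O^*(1/\beta)$, and $\xi^*$ can be computed to accuracy $1/(2M)$ in polynomial time.

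Fix $\xi=\xi^*$. For $t\ge1$ choose integers $M_{it}$ with
$$\big|M_{it}-M\pi(b_{it})-2H[i\notin E_t]\big|\le1,$$
and choose $M_{i0}$ so that each arm has $M/N$ bundle leaves. All sizes are positive, and the construction takes polynomial time. For $t\ge1$ put
$$\eta_{it}=t\big(M_{it}-M\pi(b_{it})\big)+t(t+3)/2.$$
Then
$$0\le\eta_{it}\le3s^2\ \text{ if }i\in E_t,\qquad\eta_{it}\ge2H\ \text{ if }i\notin E_t.\tag{5}$$

For a placement $D$ of $p$ sensors, let $\Omega=F\setminus D$ and $U=\{i:v_{i,H+1}\in\Omega\}$. Call $D$ *regular* if $\Omega=\Omega_0\cup\{v_{i,H+1}:i\in U\}$, in which case $|U|=k$. The next lemma is proved in Appendix C.

**Lemma 7.** Every best response to $D$ is tight. There is a number $C_0$, independent of $D,i,j,t$, such that
$$\frac{J(D,A_{ijt})^2-C_0}{2\theta}=\eta_{it}+\eta_{jt}-(H+1)\,|U\cap\{i,j\}|-\Xi,\tag{6}$$
where $|\Xi|\le1$ if $D$ is regular and $\Xi\ge2H$ otherwise.

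*Proof of Theorem 4.* Call $D$ *good* if it is regular and $U$ is independent. Good placements exist exactly when the graph has an independent set of size $k$.

Let $D$ be good. If $\{i,j\}=E_t$, then $|U\cap\{i,j\}|\le1$, so (6) is at least $-H-2$. Otherwise one of $i,j$ lies outside $E_t$, and (5) shows that (6) is at least $-3\ge-H-2$.

Let $D$ not be good. Choose $\{i,j\}=E_t$ inside $U$ if $D$ is regular, and choose any edge otherwise. In both cases (6) is at most $6s^2-2H\le-H-4$.

Therefore $V_q(D)^2$ is larger, by at least $4\theta\ge4$, for every good placement than for every other placement.

To equalize the budgets, attach $p-q\ge0$ new leaves to the leader and set $f=p$. The block of these leaves contributes at most $1$ to the payoff. The original branch contributes at least $1$, since both players have at least $q$ nodes in it. So the attacker may take all the new leaves, and $V_f(D)$ equals the value $V_q$ of the part of $D$ in the original branch. Sensors on new leaves can then be moved into that branch without loss.

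Since $J^*\le n^2$, a $(1-n^{-4})$-optimal placement satisfies $V_f(D)^2\ge(J^*)^2-2$. After its sensors are moved, it is good whenever a good placement exists. Checking goodness decides the Independent Set instance. ∎

## IV. EQUILIBRIUM COMPUTATION: DIRECTED TREES

In this section all edges point away from the leader, as in [1, Assumption 1]. Define
$$\phi_v(D)=\|G_{D\cap T_v,\,T_v}\|^2.$$
This quantity does not decrease when $v$ is replaced by an ancestor. For a threshold $\lambda>0$, call $v$ *exposed* if $\phi_v(D)\ge\lambda$.

**Lemma 8.** $V_f(D)^2\ge\lambda$ if and only if at least $n-f+1$ followers are exposed.

*Proof.* Column $a$ of $G$ is $\mathbf 1_{T_a}$. Replacing an attacked node by an unattacked descendant therefore does not increase the payoff against any $D$. So we may restrict the attacker to sets closed under taking descendants. Such a set is a union of disjoint subtrees $T_v$, which gives
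$$J(D,A)^2=\max_{v\in A}\phi_v(D).\tag{7}$$
The unexposed nodes form a set closed under descendants. It contains such a set of size $f$ exactly when it has at least $f$ elements. ∎

**Theorem 5.** On a tree directed away from the leader, and for every $f$, an optimal placement can be computed in time polynomial in $n$. One can also decide in polynomial time whether a pure NE exists, and find one if it does.

*Proof.* Fix a rational $\lambda>0$. We first determine how many sensors are needed to expose each node.

For $D\subseteq T_v$, let $K_v=G_{D,T_v}G_{D,T_v}^T$. Define the *score* of $D$ as $\mathbf 1^T(\lambda I-K_v)^{-1}\mathbf 1$ if $\phi_v(D)<\lambda$, and as $\infty$ otherwise. The empty set has score zero.

We have $K_v=\mathbf 1\mathbf 1^T+K'$. Here $K'$ is block diagonal, with the blocks $K_w$ of the children of $v$ and a zero block if $v\in D$. The matrix $\lambda I-K_v$ is positive definite exactly when $\lambda I-K'$ is positive definite and $t=\mathbf 1^T(\lambda I-K')^{-1}\mathbf 1<1$. In that case the Sherman–Morrison formula gives the score $t/(1-t)$.

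Let $\Phi(t)=t/(1-t)$ for $0\le t<1$, and $\Phi(t)=\infty$ for $t\ge1$. As $\Phi$ is nondecreasing, the largest score $\sigma_v(k)$ attainable with at most $k$ sensors satisfies
$$\sigma_v(k)=\Phi\Big(\max\Big\{\frac{k_0}\lambda+\sum_w\sigma_w(k_w):k_0\in\{0,1\},\ k_0+\sum_wk_w\le k\Big\}\Big),$$
where $w$ ranges over the children of $v$.

Next let $N_v(k)$ be the largest number of nodes of $T_v$ that at most $k$ sensors can expose. Then
$$N_v(k)=[\sigma_v(k)=\infty]+\max\Big\{\sum_wN_w(k_w):\sum_wk_w\le k\Big\}.$$
The right side is clearly an upper bound. If the maximum is positive, a placement attaining it exposes a descendant of $v$, and hence also $v$. If the maximum is zero, a placement attaining $\sigma_v(k)$ gives equality.

Both recursions are evaluated one child at a time, with $O(nf^2)$ arithmetic operations in total. Each finite entry is the score of an actual placement, so it has polynomial bit length by Cramer's rule. Distributing $f$ sensors among the branches in the same way and applying Lemma 8 decides whether $(J^*)^2\ge\lambda$. If so, it also gives a placement with $V_f(D)^2\ge\lambda$.

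Squared payoffs lie in $[0,n^2]$, and distinct ones differ by at least $(2n^2)^{-n^2}$ by Lemma 2. Bisection therefore finds, in $O(n^2\log2n)$ steps, an interval $[\lambda_-,\lambda_+)$ containing $(J^*)^2$ and no other squared payoff. The placement found at $\lambda_-$ is optimal. If $\lambda_-=0$, every placement is optimal.

Finally, a pure NE exists exactly when $\min_A\max_DJ(D,A)=J^*$, that is, when $\min_A\max_DJ(D,A)^2<\lambda_+$. By (7), this holds exactly when at least $f$ nodes have $\sigma_v(f)<\infty$ at $\lambda=\lambda_+$. A set of $f$ such nodes that is closed under descendants then forms a NE with the optimal placement. ∎

**Remark 2.** By [1, Theorem 6], making the links of a directed tree bidirectional never lowers the game value. Theorems 4 and 5 show that it changes the design problem from polynomial to NP-hard.

## V. APPLICATION TO SECURE PLATOONING

For the cruise control law in [1, Section V], with position gain $k_p$, the payoff is the static gain $k_p^{-1}\|G_{D,A}\|$. Our results therefore apply to any formation with an unweighted tree of communication links. Consider a reference vehicle that heads $m$ disjoint strings of vehicles. The enumeration of [1] can take exponential time for this formation, but an exact solution does not require it.

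**Proposition 1.** For any number of strings, with either bidirectional or predecessor-following communication throughout, an optimal placement for the static-gain payoff can be computed in time polynomial in $n$.

*Proof.* The predecessor-following case is covered by Theorem 5. In a bidirectional string numbered from the leader, $G_{da}=\min(d,a)$ is nondecreasing in both indices. As in [1, Proposition 1], $J_i^*(p,q)$ is therefore attained by the last $p$ rows and the first $q$ columns. Apply Lemma 5 with $\varepsilon=0$. ∎

## VI. CONCLUSION

We classified the Stackelberg attacker-detector game on unweighted trees. On undirected trees it is NP-hard and has no fully polynomial approximation scheme unless P = NP, but it has an efficient polynomial-time approximation scheme and is fixed-parameter tractable in $f$. On trees directed away from the leader it is solvable in polynomial time. The final step of our reduction makes the leader a cut vertex, so the exact complexity with one branch and equal budgets remains open. Approximation on weighted trees and on graphs with cycles is also left open.

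## APPENDIX

### A. Proof of Lemma 4

Let $\rho$ be the leader's child. All entries of $G$ are at least $1$.

*Fractional attacks.* Put $g_a=(G_{da})_{d\in D}$ and $K(z)=\sum_az_ag_ag_a^T$. Choose $z\in[0,1]^F$ with $z(F)=q$ that minimizes $\lambda=\lambda_{\max}(K(z))$. Among the minimizers, take one that minimizes $\sum_az_a|P_a|$. Moving weight to an ancestor increases no entry of $K(z)$. Hence $z_a>0$ implies $z_v=1$ for all $v\in P_a\setminus\{a\}$. In particular, $z_\rho=1$.

Let $u$ be the Perron vector of $K(z)$, normalized by $u(D)=1$ and extended by zero, and put $x=Gu$. The eigenvalue is simple, and its derivative in $z_a$ is $x_a^2/\|u\|^2$. By first-order optimality, $z$ minimizes $\sum_az_a'x_a^2$ over all feasible $z'$. It follows that $\lambda=\Psi(u)$, and that all *fractional* nodes, those with $0<z_a<1$, have the same value $x_a=\theta\ge1$. If there are no fractional nodes, we are done.

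*Rounding.* List the followers in depth-first preorder. Put a node in $A$ whenever the integer part of the running sum of $z$ increases at that node. Then $|A|=q$, and $\mathbf 1_A$ agrees with $z$ at all nonfractional nodes. Since subtrees are intervals of the list, $\big||A\cap T_v|-z(T_v)\big|<1$ for all $v$.

Let $K'=K(\mathbf 1_A)$ and, for $d\in D$,
$$e_d=\sum_a(\mathbf 1_A-z)_aG_{da}=\sum_{v\in P_d}\big(|A\cap T_v|-z(T_v)\big).$$
Since $x_a=\theta$ at fractional nodes,
$$K'u=\lambda u+\theta e,\qquad\sum_du_de_d=0.\tag{8}$$

Fix $d\in D$. Choose a fractional node $a$ that maximizes $G_{da}$, and call the maximum $h_d$. Let $\rho=a_1,\dots,a_L=a$ be the path to $a$, so that $L\ge2$. In the last sum defining $e_d$, the term of $\rho$ and the terms at depths greater than $h_d$ vanish. Thus $|e_d|\le h_d-1$.

By (2), the increments of $x$ along this path are nonincreasing and at most $1$. Therefore $x_{a_r}\ge\theta r/L$ and $L\ge\max(\theta,h_d)$. Also $G_{da_r}=\min(r,h_d)\ge h_dr/L$, and $z_{a_r}=1$ for $r<L$. Hence
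$$\lambda u_d=\sum_vz_vG_{dv}x_v\ge\theta h_d\sum_{r<L}\frac{r^2}{L^2}\ge\frac{\theta h_dL}8\ge\frac{\theta h_d\max(\theta,h_d)}8.\tag{9}$$

*Case $\theta\ge\sqrt q/2$.* By (8) and (9), $K'u\le(1+8/\theta)\lambda u$. So $\lambda_{\max}(K')\le(1+16/\sqrt q)\lambda$.

*Case $\theta<\sqrt q/2$.* Put $\kappa_d=(h_d-1)(h_d-2)/4\ge0$. The nodes $a_1,\dots,a_{h_d-1}$ lie in $A$, so
$$K'_{dd'}\ge\sum_{v\in A}G_{dv}\ge q+2\kappa_d.$$
By symmetry, $K'_{dd'}\ge q+\kappa_d+\kappa_{d'}$.

Write any $w\in\mathbb R^D$ as $w_d=u_d\phi_d$, and put $\bar\phi=\sum_du_d\phi_d$ and $\psi_d=\phi_d-\bar\phi$. We use the standard ground-state identity
$$w^TK'w=\sum_du_d\phi_d^2(K'u)_d-\frac12\sum_{d,d'}K'_{dd'}u_du_{d'}(\phi_d-\phi_{d'})^2.$$
By the variance formula and Jensen's inequality, the subtracted term is at least $\sum_du_d(q+\kappa_d)\psi_d^2$. Using (8) and $\phi_d^2-\bar\phi^2=2\phi_d\psi_d-\psi_d^2$, we obtain
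$$w^TK'w-\lambda\|w\|^2\le\sum_du_d\Big(2\theta e_d\phi_d\psi_d-(q+\kappa_d+\theta e_d)\psi_d^2\Big).$$
With $t=h_d-1$,
$$\kappa_d+\theta e_d\ge\frac{t(t-1)}4-\theta t\ge-\Big(\theta+\frac14\Big)^2\ge-2\theta^2\ge-\frac q2.$$
So the $d$-th summand is at most $2u_d\theta^2e_d^2\phi_d^2/q$. By (9), $\theta e_d^2\le8\lambda u_d$. The sum is therefore at most $16\theta\lambda\|w\|^2/q\le8\lambda\|w\|^2/\sqrt q$.

In both cases, $V_q(D)^2\le\lambda_{\max}(K')\le(1+16/\sqrt q)\Psi(u)$. ∎

### B. Proof of Lemma 6

We use the notation of Section III-D. For functions on the nodes $b_{it}$, let $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the distribution $\pi$. Put
$$g_a(b)=G_{ba},\qquad x_a=\langle g_a,1\rangle,\qquad K_Au=\sum_{a\in A}\langle g_a,u\rangle g_a.$$
The self-adjoint operator $K_A$ has the same nonzero eigenvalues as $Q_A$.

We have $g_a=1$ for $a\in\mathcal B\cup\{\rho\}$. For any other $a$, the function $g_a-1$ is supported in the arm of $a$. Furthermore, $x_{v_{i,h}}=1+h/N$, and the $r$-th node of the leg ending at $b_{it}$ has $x$-value $X+r\pi(b_{it})$. In particular, $x_{a_{it}}=X+\xi_t$.

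*Step 1: expansions.* Let $A=\mathcal B\cup A'$ be a disjoint union with $|A'|=|A_0|+2$, and put $\varphi=\sum_{a\in A'}x_ag_a$. Let $u>0$ be the Perron function of $K_A$ with $\langle u,1\rangle=1$. Then
$$\Lambda(A)u=\beta+K_{A'}u,\qquad\Lambda(A)=\beta+\langle\varphi,u\rangle.$$
Since $K_{A'}u=O^*(1)$ pointwise, we get $u=1+O^*(1/\beta)$. Substituting this back gives, uniformly in $\xi$,
$$u=1+\frac{\varphi-\langle\varphi,1\rangle}\beta+O^*(\beta^{-2}),\tag{10}$$
$$\Lambda(A)=\beta+\sum_{a\in A'}x_a^2+\frac{\operatorname{Var}\varphi}\beta+O^*(\beta^{-2}).\tag{11}$$

The unit Perron vector $y$ of $Q_A$ is proportional to $(\langle g_a,u\rangle)_{a\in A}$. Put
$$Y=\sum_{a\in A}\langle g_a,u\rangle,\qquad Z=\sum_{a\in A}\langle g_a,u\rangle^2,\qquad\chi_A(d)=\sum_{a\in A}(G_{da}-1)x_a.$$
For any follower $d$, at most one $a\in\mathcal B$ has $G_{da}\ne1$. Hence $\chi_A(d)=O^*(1)$ and
$$(r_d^Ty)^2=\big(Y+\chi_A(d)+O^*(1/\beta)\big)^2/Z.$$
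Up to $O^*(1/\beta)$, we have $Y=\beta+\sum_{A'}x_a$ and $Z=\beta+\sum_{A'}x_a^2$. Therefore
$$(r_d^Ty)^2=\beta+\sum_{a\in A'}(2x_a-x_a^2)+2\chi_A(d)+O^*(1/\beta).\tag{12}$$

*Step 2: equalizing the tight attacks.* For $A=A_{ijt}$ define
$$R_t(\xi)=\Lambda(A)-\beta-\sum_{a\in A'}x_a^2.$$
By symmetry this does not depend on $i,j$, and by (11) it is $O^*(1/\beta)$.

Let a dot denote a partial derivative in $\xi$, so that $\sum_b\dot\pi(b)=0$. By (12),
$$\dot\Lambda=\sum_b\dot\pi(b)(r_b^Ty)^2=2\sum_b\dot\pi(b)\chi_A(b)+O^*(1/\beta).$$
The main term on the right is exactly the derivative of $\sum_{A'}x_a^2$. So $\dot R_t=O^*(1/\beta)$ as well.

For large $\beta$, the map
$$\xi\mapsto\Big(\sqrt{\theta^2-R_t(\xi)/2}-X\Big)_{t=1}^s$$
therefore sends $[\omega/2,2\omega]^s$ into itself and contracts the maximum norm by a factor of at most $1/2$. Its fixed point satisfies $\xi_t^*=\omega+O^*(1/\beta)$. The required accuracy is reached in $O(\log M)$ iterations, each of which approximates eigenvalues of rational matrices of polynomial size. At $\xi^*$, all tight attacks have the value
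$$\lambda^*=\beta+\sum_{a\in A_0}x_a^2+2\theta^2.$$
From now on $\xi=\xi^*$. We write $\theta_t=X+\xi_t^*=\theta+O^*(1/\beta)$.

*Step 3: separating the indices $t$.* Let $Y_t$ be the value of $Y$ for $A_{ijt}$. We claim that
$$|Y_t-Y_{t'}|\ge\omega/\beta\qquad(t\ne t').\tag{13}$$
Put $\varphi_0=\sum_{A_0}x_ag_a$, $\psi_0=\sum_{A_0}g_a$ and $\gamma_t=g_{a_{it}}+g_{a_{jt}}$. Write $\equiv$ for equality up to a term independent of $t$ and an error $O^*(\beta^{-2})$. By (10) and (11),
$$0\equiv\lambda^*\equiv4\theta\theta_t+\frac{2\theta\operatorname{Cov}(\varphi_0,\gamma_t)+\theta^2\operatorname{Var}\gamma_t}\beta,$$
$$Y_t\equiv2\theta_t+\frac{\operatorname{Cov}(\varphi_0,\gamma_t)+\theta\operatorname{Cov}(\psi_0,\gamma_t)+\theta\operatorname{Var}\gamma_t}\beta.$$
Subtracting $1/(2\theta)$ times the first relation from the second gives
$$Y_t\equiv\frac\theta\beta\Big(\operatorname{Cov}(\psi_0,\gamma_t)+\frac12\operatorname{Var}\gamma_t\Big).$$

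Now $\gamma_t=\gamma+t\mathbf 1_{\{b_{it},b_{jt}\}}$, where $\gamma=g_{v_{i,W}}+g_{v_{j,W}}$ equals $W+2$ at both of these nodes. Moreover, $t\pi(b_{it})=\omega+O^*(1/\beta)$, and $\psi_0(b_{it})-t(t-1)/2$ does not depend on $t$. Up to terms independent of $t$ and errors $O^*(1/\beta)$, the covariance is thus $\omega t(t-1)$ and the variance is $2\omega t$. So $Y_t\equiv\theta\omega t^2/\beta$, which proves (13).

*Step 4: attacks that are not tight.* Let $A$ be such an attack. If it misses some leaves of $\mathcal B$, it has at least three nodes outside $\mathcal B\cup A_0$. Keep three of these, and exchange other nodes outside $\mathcal B$ for the missing leaves. Since $g_a\ge1$, this does not increase $\Lambda$, and the attack is still not tight. We may therefore assume that $A=\mathcal B\cup A'$. There are three cases.

(a) *$A'$ does not consist of $A_0$ and two nodes $a_{it}$.* Up to errors $O^*(1/\beta)$, the value $x_a$ is at most $\theta-\omega/s$ on $A_0$, equals $\theta$ at the nodes $a_{it}$, and is at least $\theta+\omega/s$ at the nodes $b_{it}$ and in the bundles. The set $A'$ omits a node of the first kind or contains one of the third. So (11) gives
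$$\Lambda(A)\ge\lambda^*+\omega/s-O^*(1/\beta)\ge\lambda^*+\beta^{-4}.$$

(b) *$A'=A_0\cup\{a_{it},a_{jt'}\}$ with $i\ne j$ and $t\ne t'$.* Split the arms into two halves of equal size, the first containing $i$ and the second containing $j$. Let $u^t$ and $u^{t'}$ be the normalized Perron functions of $A_{ijt}$ and $A_{ijt'}$. By symmetry, each has integral $1/2$ over each half.

Let $w$ equal $u^t$ on the first half and $u^{t'}$ on the second, so that $\langle w,1\rangle=1$. For $a$ in the first half,
$$\langle g_a,w\rangle=1+\langle g_a-1,w\rangle=\langle g_a,u^t\rangle,$$
and the same holds in the second half with $u^{t'}$. Consequently $\sum_{a\in A}\langle g_a,w\rangle=(Y_t+Y_{t'})/2$.

On the first half, $\sum_{a\in A}\langle g_a,w\rangle(g_a-1)=\lambda^*u^t-Y_t$, and the analogous identity holds on the second. Thus
$$K_Aw=\lambda^*w\pm\frac{Y_{t'}-Y_t}2,$$
with opposite signs on the two halves. The last term is orthogonal to $w$, and $\|w\|\le2$ by (10). By (13),
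$$\Lambda(A)^2\ge\frac{\|K_Aw\|^2}{\|w\|^2}\ge(\lambda^*)^2+\frac{\omega^2}{16\beta^2}.$$
Since $\lambda^*\le2\beta$, this gives $\Lambda(A)\ge\lambda^*+\beta^{-4}$.

(c) *$A'=A_0\cup\{a_{it},a_{it'}\}$ with $t\ne t'$.* Replace $a_{it'}$ by $a_{jt'}$ for some $j\ne i$, which produces an attack of type (b). This preserves $\langle\varphi,1\rangle=\sum_{A'}x_a^2$. By the symmetry of $\varphi_0$, it lowers $\operatorname{Var}\varphi$ by
$$2\theta_t\theta_{t'}\langle g_{a_{it}}-1,\ g_{a_{it'}}-1\rangle\ge2/N.$$
By (11) and case (b),
$$\Lambda(A)\ge\lambda^*+\frac2{N\beta}-O^*(\beta^{-2})\ge\lambda^*+\beta^{-4}.\qquad∎$$

### C. Proof of Lemma 7

Let $A$ be any attack of size $q$. We have $|\Omega|=O^*(\beta)$ and $\|r_d\|^2=O^*(\beta)$. The row of a bundle leaf is entrywise at least the row of its parent. Keeping only the rows of bundle leaves and replacing them by their parents' rows gives
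$$J(D,A)^2\ge M\Lambda(A)-O^*(\beta^2).\tag{14}$$

Now let $A=A_{ijt}$. Bundle leaves then have exactly the rows of their parents, so
$$\sum_{d\in D}r_dr_d^T=MQ_A+\sum_d\zeta_dr_dr_d^T,$$
where
$$\zeta=\zeta^0+\mathbf 1_{\Omega_0}-\mathbf 1_\Omega,\qquad\zeta^0=\mathbf 1_{S\setminus\Omega_0}+\sum_{l,h}\big(M_{lh}-M\pi(b_{lh})\big)\mathbf 1_{\{b_{lh}\}}.$$
The perturbation has norm $O^*(\beta^2)$, so $J(D,A)^2=M\lambda^*+O^*(\beta^2)$. Since $M\beta^{-4}\ge\beta^3$, Lemma 6 and (14) show that every best response is tight.

The operator $K_A$ is within $O^*(1)$ of a rank-one operator of norm $\beta$. Hence the two largest eigenvalues of $MQ_A$ differ by at least $M\beta/2$. In first-order perturbation of the top eigenvalue, the error is at most a constant times the squared norm of the perturbation divided by this gap. Thus
$$J(D,A)^2=M\lambda^*+\sum_d\zeta_d(r_d^Ty)^2+O^*(\beta^{-4}).\tag{15}$$

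Call a node a *defect* if it lies in the symmetric difference of $\Omega$ and $\Omega_0$ and is not one of the nodes $v_{l,H+1}$. Let $\delta$ be the number of defects. Then $D$ is regular exactly when $\delta=0$. Also $\sum_d|\zeta_d|\le\delta+O^*(1)$ and $\sum_d\zeta_d=p-M$. Put
$$\chi_0(d)=\sum_{a\in\mathcal B\cup A_0}(G_{da}-1)x_a,\qquad\tau(d)=G_{da_{it}}+G_{da_{jt}}-2,\qquad\chi=\chi_0+\theta\tau.$$
Substituting (12) into (15) and using $\theta_t=\theta+O^*(1/\beta)$ gives
$$J(D,A)^2=\text{const}+2\sum_d\zeta_d\chi(d)+(\delta+1)\,O^*(1/\beta).\tag{16}$$
Here and below, constants do not depend on $D,i,j,t$.

*The contribution of $\zeta^0$.* The difference $G_{da_{it}}-G_{dv_{i,W}}$ equals $\min(r,t)$ at the $r$-th node of the leg ending at $b_{it}$, and vanishes elsewhere in $S$. The deviations $M_{lh}-M\pi(b_{lh})$ sum to zero in each arm. Since $\sum_{r=1}^{t+1}\min(r,t)=t(t+3)/2$,
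$$\sum_d\zeta_d^0\chi(d)=\text{const}+\theta(\eta_{it}+\eta_{jt}).\tag{17}$$

*The contribution of $\Omega$.* Let $\chi^*=\chi_0(v_{l,H+1})$, which is the same for all $l$. Since $|\Omega|=|\Omega_0|+k$,
$$\sum_{d\in\Omega}\chi(d)-\sum_{d\in\Omega_0}\chi(d)=k\chi^*+\sum_{d\in\Omega\setminus\Omega_0}\big(\chi(d)-\chi^*\big)+\sum_{d\in\Omega_0\setminus\Omega}\big(\chi^*-\chi(d)\big).\tag{18}$$
The nodes $v_{l,H+1}$ contribute $\theta(H+1)|U\cap\{i,j\}|$ to the last two sums. We show that each defect contributes at least $4\theta H$.

For $h\le H+2$, the increase of $\chi_0$ from the parent of $v_{l,h}$ to $v_{l,h}$ is the sum of $x_a$ over $A_0\cap T_{v_{l,h}}$. The nodes $v_{l,h'}$ with $h'>W/2$ alone contribute at least
$$\frac W2\Big(1+\frac W{2N}\Big)\ge\frac{\theta W}4=5\theta H.$$
Moreover, $\chi_0$ is nondecreasing away from the leader, vanishes at $\rho$, and equals $1$ on $\mathcal B$. So $\chi_0\le\chi^*-5\theta H$ on $\Omega_0$, and $\chi_0\ge\chi^*+5\theta H$ at defects outside $\Omega_0$. Finally, $\tau\ge0$ everywhere and $\tau\le H$ on $\Omega_0$. This proves the bound for defects.

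For large $\beta$, the error in (16), divided by $2\theta$, is at most $\delta+1$ in modulus. Equations (16)–(18) now give (6), with $|\Xi|\le1$ if $\delta=0$ and $\Xi\ge4H\delta-\delta-1\ge2H$ if $\delta\ge1$. ∎
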